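# Global Convergence of the (1+1) Evolution Strategy on Tame Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1) evolution strategy minimizes a function using comparisons alone. It samples a Gaussian perturbation, keeps it if the objective decreases, and multiplies its step size by one constant after a success and by another after a failure. For general nonconvex objectives, it has not been known whether its iterates converge or whether they avoid saddle points. The standard Kurdyka–Łojasiewicz (KŁ) analysis does not apply, because a long accepted step may bring an arbitrarily small decrease. We show that the KŁ inequality itself makes such steps improbable. For every objective definable in an o-minimal structure, even a discontinuous one, bounded runs of the unmodified algorithm almost surely have finite length and converge. Under the one-fifth rule, the limit is a second-order critical point whenever the objective is $C^2$ near it. This holds from every initial state and allows degenerate, nonisolated saddles. The objective values attain the KŁ rates of gradient descent. Finally, we construct a coercive $C^\infty$ function on which the iterates almost surely fail to converge.

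## I. Introduction

The (1+1) evolution strategy, or (1+1)-ES, with the one-fifth success rule is one of the oldest adaptive randomized optimization methods [1], [2], [3]. It needs no gradient, smoothness constant or step-size schedule. The method and its relatives are used in policy search [4], black-box adversarial attacks [5] and comparison-based learning [6].

However, its convergence theory mostly concerns objectives much simpler than those of machine learning. Linear convergence is proved in [7] for convex quadratics, in [8] for positively homogeneous functions, and in [9] for a class containing the smooth strongly convex functions. Recently, [10] obtained linear convergence of evolution strategies to local minima by coupling with quadratic models. For general landscapes, [11] shows under regularity conditions that accumulation points are critical, and [12] proves that the algorithm passes nondegenerate quadratic saddles. To our knowledge, two basic questions remain open. *Does the whole sequence converge? Can it converge to a strict saddle of a general smooth function?* Both matter in learning, where symmetry and overparameterization produce continua of critical points with singular Hessians.

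For descent methods, the usual route to whole-sequence convergence is the KŁ inequality [13], [14], [15], which is combined with a sufficient decrease condition. Derivative-free methods can be changed to enforce such a condition [16], [17], and random search can be supplemented by a search for negative curvature [18]. The (1+1)-ES does neither.

Our starting point is the APALM$^+$ method of Yang and Min [19], whose adaptive momentum follows [20]. That method tests a trial point against the current objective value, and scales the trial parameter up or down according to the outcome. Its analysis has two stages. The KŁ inequality first makes an auxiliary sequence summable. A recursion $s_{k+1}\le\beta s_k+(\text{summable term})$, with $\beta<1$, then bounds the total displacement. We apply this plan with the step size in the role of $s_k$. In [19], sufficient decrease comes from a proximal gradient step after each trial. No such step is available here, so we derive the decrease from a small-ball estimate that follows from the KŁ inequality.

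Our contributions are the following.

(1) We prove that bounded runs almost surely have finite length for every definable objective. No continuity, convexity or isolation of critical points is assumed.

(2) We prove that strict saddles are almost surely avoided from every initial state. We also establish convergence rates for every Łojasiewicz exponent in $[1/2,1)$, including linear convergence to nonisolated minimizers.

(3) We show that definability cannot be replaced by $C^\infty$ smoothness.

Throughout, global convergence means convergence of the whole sequence from an arbitrary start. It does not mean global optimality.

## II. Symbol definitions and preliminaries

The main symbols are listed in Table I.

**Table I: Notation**

| Notation | Definition |
|---|---|
| $x^k,\ \sigma_k$ | iterate and step size at time $k$ |
| $z,\ z^k$ | independent $\mathcal N(0,I_n)$ vectors |
| $\mathcal F_k$ | $\sigma$-field generated by $z^0,\dots,z^{k-1}$ |
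| $a>1,\ b\in(0,1)$ | expansion and contraction factors |
| $p^*$ | target success rate $\log(1/b)/\log(a/b)$ |
| $B(x,R)$ | open Euclidean ball |
| $\mathbb E[X;G]$ | $\mathbb E[X\mathbf 1_G]$ |

### A. Preliminaries for tame nonconvex analysis

**Definition 1.** An *o-minimal structure* consists of a Boolean algebra of subsets of $\mathbb R^n$ for each $n$. It contains the semialgebraic sets and is closed under products and coordinate projections, and its subsets of $\mathbb R$ are the finite unions of points and intervals. Its members are called *definable*. A function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *definable*, or *tame*, if its graph over $\operatorname{dom}f=\{f<\infty\}$ is definable.

One such structure contains all functions built from finitely many arithmetic operations, comparisons, exponentials and logarithms [21].

**Proposition 1** ([22]). Definable sets are Borel, and partial derivatives of definable functions are definable. Moreover:

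(i) A definable $f$ is $C^1$ on a definable open set $O\subseteq\operatorname{dom}f$ such that $\operatorname{dom}f\setminus O$ is Lebesgue null.

(ii) For each definable set there is an $N$ such that its intersection with any line has at most $N$ connected components.

**Proposition 2** (KŁ inequality [13, Theorem 1]). Let $U$ be bounded, open and definable, and let $h:U\to(0,\infty)$ be definable and $C^1$. There are $\rho>0$ and a bounded increasing $C^1$ function $\Psi$ on $(0,\rho)$ such that
$$\Psi'(h(x))\,\|\nabla h(x)\|\ge1\quad\text{whenever }h(x)<\rho .$$

**Definition 2.** A critical point is a *strict saddle* if its Hessian has a negative eigenvalue, and is *second-order critical* otherwise. The function $f$ has *Łojasiewicz exponent* $\theta$ at $x^*$ if $\|\nabla f(x)\|\ge c\,|f(x)-f(x^*)|^\theta$ near $x^*$ for some $c>0$.

**Definition 3.** If $f$ is Lipschitz near $x^*$, its *Clarke directional derivative* is
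$$f^\circ(x^*;d)=\limsup_{x\to x^*,\ \sigma\downarrow0}\frac{f(x+\sigma d)-f(x)}{\sigma}.$$

Each result states which parts of the following assumption it uses.

**Assumption 1.** (i) $f$ is definable. (ii) $p^*<1/2$, that is, $ab>1$.

## III. The accept/reject framework

### A. Problem statement

We minimize a Borel function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ by Algorithm 1. Infinite values encode constraints.

> **Algorithm 1: (1+1)-ES with success-based step-size adaptation**
>
> **Input:** $x^0\in\operatorname{dom}f$, $\sigma_0>0$, $a>1$, $b\in(0,1)$.
>
> For $k=0,1,2,\dots$:
> 1. Set $y^k=x^k+\sigma_kz^k$.
> 2. If $f(y^k)<f(x^k)$ (*success*), set $x^{k+1}=y^k$ and $\sigma_{k+1}=a\sigma_k$.
> 3. Otherwise (*failure*), set $x^{k+1}=x^k$ and $\sigma_{k+1}=b\sigma_k$.

**Remark 1.** (i) The one-fifth rule is $b=a^{-1/4}$, which gives $p^*=1/5$.

(ii) The algorithm is often written to accept ties. The two versions agree almost surely when level sets are null, as for nonconstant analytic functions. On a plateau, accepting ties allows an endless random walk, so we reject them.

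### B. The KŁ inequality as a small-ball estimate

**Definition 4.** A finite Borel measure $\mu$ on $\mathbb R$ *dominates* $f$ on a Borel set $W\subseteq\operatorname{dom}f$ if
$$\mathbb P\big(x+\sigma z\in W,\ f(x+\sigma z)\in A\big)\le\frac{\mu(A)}{\sigma}\tag{1}$$
for all $x\in\mathbb R^n$, all $\sigma>0$ and all Borel $A\subseteq\mathbb R$.

A single measure must serve every center and every scale. The next lemma obtains such a measure from an inequality of KŁ type.

**Lemma 1.** Let $f$ be definable and $C^1$ on a definable open set $U$. Let $w\ge0$ be an integrable Borel function on $\mathbb R$ with $w(f(u))\|\nabla f(u)\|\ge1$ on $U$. Then $K\,w(v)\,dv$ dominates $f$ on $U$ for some constant $K$.

*Proof.* The gradient does not vanish on $U$, so $U$ is covered by the $2n$ definable open sets
$$U_{i,\pm}=\big\{u\in U:\ \pm\partial_if(u)>\|\nabla f(u)\|/(2\sqrt n)\big\}.$$
By Proposition 1(ii), there is an $N$ such that each line parallel to the $i$-th axis meets $U_{i,\pm}$ in at most $N$ open intervals. On each interval, $f$ is strictly monotone and $1\le2\sqrt n\,w(f)|\partial_if|$. By change of variables, the part of the interval where $f\in A$ has length at most $2\sqrt n\int_Aw$.

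Given the other coordinates, the $i$-th coordinate of $x+\sigma z$ has density at most $1/(2\sigma)$. Summing over the intervals and the $2n$ sets proves (1) with $K=2n^{3/2}N$. ∎

**Theorem 1.** Under Assumption 1(i), for every $R>0$ some finite measure dominates $f$ on $B(0,R)\cap\operatorname{dom}f$.

*Proof.* The claim is invariant under a homeomorphic change of the values of $f$. Replacing $f$ by $f/\sqrt{1+f^2}$ on its domain, we may assume that its finite values lie in $(-1,1)$. Let $O'=O\cap B(0,R)$, with $O$ from Proposition 1(i).

For $v\in[-1,1]$, apply Proposition 2 to $f-v$ on $O'\cap\{f>v\}$ and to $v-f$ on $O'\cap\{f<v\}$. The derivative of a bounded increasing function is integrable. We therefore obtain $\rho_v>0$ and an integrable $w_v\ge0$ with
$$w_v(f(u))\|\nabla f(u)\|\ge1\quad\text{for }u\in O',\ \ 0<|f(u)-v|<\rho_v .$$
Finitely many intervals $(v_j-\rho_{v_j},v_j+\rho_{v_j})$ cover $[-1,1]$. Lemma 1 applies with $w=\sum_jw_{v_j}$ on $U=O'\setminus\bigcup_j\{f=v_j\}$.

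The rest of $B(0,R)\cap\operatorname{dom}f$ consists of a null set and parts of the levels $\{f=v_j\}$. Since $\mathbb P(\|x+\sigma z\|<R)\le R/\sigma$, the measure
$$\mu=K\,w(v)\,dv+R\sum_j\delta_{v_j}$$
has the required property. ∎

## IV. Convergence analysis

The analysis establishes three properties of Algorithm 1.

**Property 1.** (i) After a monotone change of the objective values, a success with decrease much smaller than $\sigma_k$ is improbable.

(ii) The step size cannot tend to zero while the iterates approach a smooth noncritical point or a strict saddle.

(iii) Along bounded runs, the step sizes and the displacements are summable.

### A. Sufficient decrease of the objective function

**Theorem 2.** Let $\mu$ dominate $f$ on $W$, and define
$$\varphi(v)=\mu((-\infty,v)),\qquad V_k=\sigma_k+\frac{(a-b)^2}{1-b}\,\varphi(f(x^k)).$$
Let $S_k$ be the event that step $k$ succeeds and $y^k\in W$. Let $D_k=\varphi(f(x^k))-\varphi(f(x^{k+1}))$.

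(i) For every $\eta>0$, $\ \mathbb P(S_k\cap\{D_k\le\eta\sigma_k\}\mid\mathcal F_k)\le\eta$.

(ii) $\mathbb E[V_{k+1}\mathbf 1\{x^{k+1}\in W\}\mid\mathcal F_k]\le V_k-\frac{1-b}{2}\sigma_k$.

(iii) For every $j\ge0$,
$$\mathbb E\Big[\sum_{k\ge j}\sigma_k(1+\|z^k\|)\,\mathbf 1\{x^j,\dots,x^k\in W\}\ \Big|\ \mathcal F_j\Big]\le\frac{2(1+\sqrt n)}{1-b}V_j .\tag{2}$$

*Proof.* See Appendix A.

### B. Criticality of the limit

The next result does not use definability.

**Theorem 3.** Almost surely on the event that $\sigma_k\to0$ and $x^k$ converges, the limit $x^\infty$ has the following properties.

(i) If $f$ is Lipschitz near $x^\infty$, the cone $\{d:f^\circ(x^\infty;d)<0\}$ has standard Gaussian measure at most $p^*$.

(ii) Under Assumption 1(ii), if $f$ is $C^1$ near $x^\infty$, then $\nabla f(x^\infty)=0$.

(iii) Under Assumption 1(ii), if $f$ is $C^2$ near $x^\infty$, then $\nabla^2f(x^\infty)\succeq0$.

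*Proof.* See Appendix B.

Parts (i) and (ii) are close to the success-probability criterion of [11] and are included for completeness. Part (iii) is new.

### C. Global convergence under the KŁ property

**Theorem 4** (Global convergence). Let Assumption 1(i) hold. Almost surely on the event that $\{x^k\}$ is bounded,
$$\sum_k\sigma_k<\infty\qquad\text{and}\qquad\sum_k\|x^{k+1}-x^k\|<\infty .$$
On this event, $x^k$ therefore converges to a point $x^\infty$ satisfying Theorem 3. If $\{f\le f(x^0)\}$ is bounded, both sums have finite expectation.

*Proof.* See Appendix C.

**Theorem 5** (Convergence rate). Let Assumption 1 hold and fix $\theta\in[1/2,1)$. Consider the event that $x^k$ converges, $\nabla f$ is Lipschitz near $x^\infty$, and $f$ has Łojasiewicz exponent $\theta$ at $x^\infty$. Almost surely on this event, the following estimates hold with random constants.

(i) If $\theta=1/2$, then $f(x^k)-f(x^\infty)$, $\|x^k-x^\infty\|$ and $\sigma_k$ are $O(\rho^k)$ for some $\rho<1$.

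(ii) If $\theta>1/2$, then
$$f(x^k)-f(x^\infty)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad \|x^k-x^\infty\|+\sigma_k=O\big(k^{-\frac{1-\theta}{2\theta-1}}\log^2k\big).$$

*Proof.* See Appendix D.

**Remark 2.** The finite-length conclusion also allows momentum and covariance adaptation. Let $y^k=x^k+\sigma_k(d_k+A_kz^k)$, where $d_k$ and $A_k$ are $\mathcal F_k$-measurable, $\|d_k\|\le\kappa$, and the singular values of $A_k$ lie in $[1/\kappa,\kappa]$. Conditionally on $\mathcal F_k$, the law of $y^k$ is a mixture of Gaussians with covariance $(\sigma_k/\kappa)^2I$. Thus (1) holds with $\kappa\mu$. Also, $\|x^{k+1}-x^k\|\le\kappa\sigma_k(1+\|z^k\|)$. Appendices A and C then give the same summability.

## V. Applications and examples

### A. Learning objectives

**Neural networks.** Consider a finite network built from affine maps, ReLU, sigmoid, softmax and threshold units. Its empirical squared, logistic or 0–1 loss is definable. Adding $\lambda\|x\|^2$ with $\lambda>0$ makes the sublevel sets bounded. By Theorem 4, the weights converge almost surely along a path of finite expected length.

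**Multilinear logistic regression.** Consider the multilinear logistic loss of [19] without the $\ell_0$ constraints, and with a positive ridge penalty on all parameters. It is definable, coercive and analytic. By Łojasiewicz's inequality (see [14]), it has a rational exponent in $[1/2,1)$ at each critical point. Under the one-fifth rule, Algorithm 1 therefore converges almost surely to a second-order critical point, at least at a polynomial rate.

**Matrix factorization.** Let $f(X)=\|XX^\top-M\|_F^2$, where $X\in\mathbb R^{d\times r}$ and $M\succeq0$ has rank $r$. By [23], every second-order critical point is a global minimizer, and near the set of minimizers $\|\nabla f\|$ is at least a constant times the distance to that set. Since $f$ is locally at most a constant times the squared distance, the exponent is $1/2$. Hence the one-fifth rule converges linearly to a global minimizer, almost surely and from every initial state. For $r\ge2$, no minimizer is isolated.

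### B. Limits of the theory

**Theorem 6.** Let Assumption 1(ii) hold. There are a coercive $f\in C^\infty(\mathbb R^2)$ and an initial state for which $\{x^k\}$ almost surely does not converge.

*Proof.* See Appendix E.

Two simpler examples delimit Theorem 3.

First, let $p^*>1/2$ and let $f$ be linear and nonconstant. The successes are fair coin tosses, so $\sigma_k$ decays geometrically and the iterates converge to a noncritical point.

Second, the limit need not be a local minimizer, as the cubic saddle of [11] shows. Start at the origin with $f(x)=x_1^3+x_1^4+x_2^2$. A success requires $z_2^2<-\sigma z_1^3$, which has probability $O(\sqrt\sigma)$ and at most $1/2$. These probabilities are summable along $\sigma_0b^k$, so with positive probability the algorithm never moves.

## VI. Conclusion

Bounded runs of the (1+1)-ES almost surely converge on every tame objective, whereas smoothness alone does not ensure convergence. Under the one-fifth rule, limits near which the objective is $C^2$ are second-order critical, and the objective values follow the usual KŁ rates. The main tool is a small-ball form of the KŁ inequality, which supplies sufficient decrease to an algorithm that never tests for it. Our results are asymptotic and give no polynomial bound in the dimension. Covariance adaptation with unbounded condition number is not covered.

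## Appendix: Proofs for the convergence analysis

### A. Proof of Theorem 2

(i) Condition on $\mathcal F_k$, put $u=f(x^k)$, and let
$$A=\{v<u:\ \mu([v,u))\le\eta\sigma_k\}.$$
This set is empty or an increasing union of intervals $[v,u)$, each of measure at most $\eta\sigma_k$. Hence $\mu(A)\le\eta\sigma_k$. The event in (i) is $\{y^k\in W,\ f(y^k)\in A\}$, so (1) proves the claim.

(ii) Let $q=\mathbb P(S_k\mid\mathcal F_k)$. Integrating the tail bound from (i) gives
$$\mathbb E[D_k\mathbf 1_{S_k}\mid\mathcal F_k]\ge\sigma_k\int_0^q(q-\eta)\,d\eta=\frac{\sigma_kq^2}{2}.$$
Put $C=(a-b)^2/(1-b)$. Checking failures, successes inside $W$ and successes outside $W$ separately, we find
$$V_{k+1}\mathbf 1\{x^{k+1}\in W\}\le V_k-(1-b)\sigma_k+\mathbf 1_{S_k}\big((a-b)\sigma_k-CD_k\big).$$
The conditional expectation of the last term is at most
$$\sigma_k\Big((a-b)q-\frac{Cq^2}{2}\Big)\le\sigma_k\frac{(a-b)^2}{2C}=\frac{1-b}{2}\sigma_k .$$

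(iii) Multiply (ii) by $\mathbf 1\{x^j,\dots,x^k\in W\}$, take expectations given $\mathcal F_j$, and sum over $k\ge j$. Since $V_k\ge0$, the resulting expected sum of step sizes is at most $2V_j/(1-b)$. Finally, $z^k$ is independent of $\mathcal F_k$ and $\mathbb E\|z^k\|\le\sqrt n$. ∎

### B. Proof of Theorem 3

If $s$ of the steps $j,\dots,k-1$ succeed, then
$$\log\sigma_k-\log\sigma_j=\big(s-p^*(k-j)\big)\log(a/b).\tag{3}$$

**Parts (i) and (ii).** Suppose that $f$ is Lipschitz near $x^*$ and that the cone at $x^*$ has measure greater than $p^*$. Let $C_m$ be the set of $d$ with $\|d\|\le m$ such that
$$f(x+\sigma d)\le f(x)-\sigma/m\quad\text{for all }x\in B(x^*,1/m),\ 0<\sigma<m^{-2}.$$
For large $m$, these sets are closed and increasing, and their union contains the cone. Fix a large $m$ with $\mathbb P(z\in C_m)>p^*$.

If eventually $x^k\in B(x^*,1/m)$ and $\sigma_k<m^{-2}$, then every sufficiently late step with $z^k\in C_m$ succeeds. The strong law of large numbers and (3) give $\sigma_k\to\infty$, so this event is null. By the Lindelöf property, countably many such balls cover all these points $x^*$. This proves (i). At a noncritical $C^1$ point the cone is a half-space, which gives (ii).

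**Part (iii).** We need three lemmas, all under Assumption 1(ii). Fix $\xi,M>0$ such that
$$p_1:=\mathbb P(z_1\le-\xi,\ \|z\|\le M)>p^* .$$
Call $z$ *good* for a unit vector $u$ if $\langle z,u\rangle\le-\xi$ and $\|z\|\le M$. This event has probability $p_1$ for every $u$.

**Lemma 2.** Suppose that $\nabla f$ is $L$-Lipschitz on the closure of $B(x,M\sigma)$ and that $\sigma\le\delta\|\nabla f(x)\|$, where $\delta=\xi/(LM^2)$. If $z$ is good for $\nabla f(x)/\|\nabla f(x)\|$, then $f(x+\sigma z)<f(x)$.

*Proof.* The change in $f$ is at most
$$-\xi\sigma\|\nabla f(x)\|+\tfrac12LM^2\sigma^2\le-\tfrac12\xi\sigma\|\nabla f(x)\|<0.\qquad∎$$

For any run, let $\tau=\min\{k:\log(\sigma_k/\sigma_0)\ge1\}$. The next lemma uses the fact, also central to [12], that passing below a saddle value is irreversible.

**Lemma 3.** Let $Q$ be a nonconstant affine function, or a quadratic polynomial whose Hessian $H$ has a negative eigenvalue. Run Algorithm 1 on $Q$ from any point with $\sigma_0=1$. Then $\mathbb E\log\sigma_{\tau\wedge T}>1/2$ for some integer $T$.

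*Proof. Step 1: success probabilities.* In the quadratic case, the symmetry $z\mapsto-z$ shows that, at every state and for every $m\ge0$,
$$\mathbb P\big(Q(x+\sigma z)<Q(x)-m\sigma^2\big)\ge c(m):=\tfrac12\mathbb P\big(\tfrac12z^\top Hz<-m\big)>0.\tag{4}$$
In the affine case, $H=0$ and the success probability is $1/2$. In both cases it is bounded below by a constant $c_0>0$.

*Step 2: a negative moment.* Take $L=\|H\|+1$ in Lemma 2. Call time $k$ *short* if $\sigma_k\le\delta\|\nabla Q(x^k)\|$, and *long* otherwise. Since $p_1>p^*$, every sufficiently small $\alpha>0$ satisfies
$$r:=p_1a^{-\alpha}+(1-p_1)b^{-\alpha}<1 .$$
At short times, $\mathbb E[\sigma_{k+1}^{-\alpha}\mid\mathcal F_k]\le r\sigma_k^{-\alpha}$. Hence
$$\mathbb E\sigma_{k+1}^{-\alpha}\le r\,\mathbb E\sigma_k^{-\alpha}+b^{-\alpha}u_k,\qquad u_k:=\mathbb E[\sigma_k^{-\alpha};\,k\text{ is long}].\tag{5}$$
We claim that $u_k$ is bounded when $\alpha$ is small enough. If $\nabla Q$ has no zero, its range is an affine subspace at positive distance from the origin. Then $\sigma_k$ is bounded below at long times, and the claim follows.

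Otherwise, after a translation and the addition of a constant, $Q(x)=\frac12x^\top Hx$. Thus $|Q|\le C_0\|\nabla Q\|^2$, where $C_0=\|H^+\|/2$ and $H^+$ is the pseudoinverse. Let $J$ be the first $k$ such that $Q(x^{k+1})<-\sigma_k^2$, with $J=\infty$ if there is none. Note that $\{J\ge k\}\in\mathcal F_k$.

At a long time, $Q(x^k)\le C_0\sigma_k^2/\delta^2$. By (4), the event $Q(x^{k+1})<-\sigma_k^2$ then has conditional probability at least $c_1=c(1+C_0/\delta^2)$. Decrease $\alpha$ so that $r_1=\max\{r,(1-c_1)b^{-\alpha}\}<1$. Treating short and long times separately gives
$$\mathbb E[\sigma_{k+1}^{-\alpha};J\ge k+1]\le r_1\,\mathbb E[\sigma_k^{-\alpha};J\ge k].$$
Consequently,
$$\mathbb E[\sigma_k^{-\alpha};J\ge k]\le r_1^k,\qquad \mathbb E[\sigma_J^{-\alpha};J<\infty]\le\frac1{1-r_1}.$$
For $k>J$, monotonicity gives $Q(x^k)<-\sigma_J^2$, so $\|\nabla Q(x^k)\|\ge\sigma_J/\sqrt{C_0}$. If such a time is long, then $\sigma_k\ge\delta\sigma_J/\sqrt{C_0}$. It follows that
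$$u_k\le1+\frac{(\sqrt{C_0}/\delta)^\alpha}{1-r_1}.$$
This proves the claim, and (5) yields $\sup_k\mathbb E\sigma_k^{-\alpha}<\infty$.

*Step 3: conclusion.* By Fatou's lemma, $\limsup_k\sigma_k>0$ almost surely. Whenever $\sigma_k\ge s>0$, a streak of $j(s)$ successes forces $\tau<\infty$, and it has conditional probability at least $c_0^{j(s)}$. Thus, almost surely, $\mathbb P(\tau<\infty\mid\mathcal F_k)$ does not tend to zero. Lévy's zero–one law gives $\tau<\infty$ almost surely. Finally,
$$\mathbb E\log\sigma_{\tau\wedge T}\ge\mathbb P(\tau\le T)-\mathbb E[(\log\sigma_T)_-;\tau>T].$$
By Step 2, the negative parts $(\log\sigma_T)_-$ are bounded in $L^2$. The right-hand side therefore tends to $1$. ∎

We transfer this estimate to $f$ by rescaling. Comparison with quadratic models is also the approach of [10] near minima.

**Lemma 4.** Let $f$ be $C^2$ near $x^*$, and let $H=\nabla^2f(x^*)$ have a negative eigenvalue. There are $\varepsilon>0$ and $T_0$ such that, from every initial state in $\Gamma=B(x^*,\varepsilon)\times(0,\varepsilon)$,
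$$\mathbb E\log(\sigma_{\tau\wedge T}/\sigma_0)>1/2\quad\text{for some }T\in\{1,\dots,T_0\}.\tag{6}$$

*Proof.* Otherwise there are states $(x_j,s_j)\to(x^*,0)$ from which this expectation is at most $1/2$ for all $T\le j$. Put $g_j=\|\nabla f(x_j)\|$ and
$$F_j(h)=\frac{f(x_j+s_jh)-f(x_j)}{s_j(g_j+s_j)}.$$
Along a subsequence, $\nabla f(x_j)/(g_j+s_j)\to\ell$ and $s_j/(g_j+s_j)\to\lambda$, where $\|\ell\|+\lambda=1$. By Taylor's formula, $F_j$ converges pointwise to
$$Q(h)=\langle\ell,h\rangle+\tfrac\lambda2h^\top Hh .$$
Lemma 3 applies to $Q$ whether or not $\lambda=0$. Fix the resulting $T$ for the initial state $(0,1)$.

The run on $f$ from $(x_j,s_j)$ is a rescaled copy of the run on $F_j$ from $(0,1)$. Drive all runs with the same noise. The level sets of $Q$ are null, so its run almost surely has no ties. For almost every noise sequence, the first $T$ decisions on $F_j$ and on $Q$ therefore agree when $j$ is large. Since $|\log(\sigma_{\tau\wedge T}/\sigma_0)|\le T\log(a/b)$, the expectations converge. This contradicts Lemma 3. ∎

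To finish the proof of (iii), fix $x^*$ and $\Gamma$ as in Lemma 4, and fix a deterministic time $k_0$. If the state at time $k_i$ lies in $\Gamma$, let $T$ be the least integer satisfying (6) at that state. This choice is a Borel function of the state. Obtain $k_{i+1}$ by running $\tau\wedge T$ further steps, with $\tau$ computed afresh from time $k_i$.

Let $I$ be the first $i$ for which the state at time $k_i$ is outside $\Gamma$, and put $Y_i=\log\sigma_{k_{i\wedge I}}$. The strong Markov property gives
$$\mathbb EY_{i+1}-\mathbb EY_i\ge\tfrac12\mathbb P(I>i).$$
The variable $Y_0$ is bounded, and $Y_i\le\max\{Y_0,\log\varepsilon+T_0\log a\}$. Hence $\mathbb EI<\infty$.

Since $k_0$ was arbitrary, the event that the state eventually stays in $\Gamma$ is null. Countably many balls $B(x^*,\varepsilon)$ cover all points to which Lemma 4 applies. Convergence to any such point with $\sigma_k\to0$ is thus contained in a countable union of null events. ∎

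### C. Proof of Theorem 4

For each integer $R>\|x^0\|$, Theorem 1 provides a dominating measure on $W=B(0,R)\cap\operatorname{dom}f$. By (2) with $j=0$, the sum $\sum_k\sigma_k(1+\|z^k\|)$ is almost surely finite on the event that all iterates lie in $B(0,R)$. This sum bounds both sums in the theorem. Taking the union over $R$ proves the first assertion.

If the initial sublevel set is bounded, choose $R$ so that $B(0,R)$ contains it. Every indicator in (2) then equals one, which bounds the expectations. ∎

### D. Proof of Theorem 5

The counting argument below is related to that of [17]. Theorem 2(i) takes the place of the sufficient decrease test used there.

*Step 1: localization.* By Theorems 3 and 4, $x^\infty$ is critical and $\sigma_k\to0$. Every critical point satisfying the hypotheses is the center of a ball $B$ on which $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\ge c|f-v|^\theta$, where $v$ is its value. Countably many such balls cover these points. It suffices to fix one and work on the event $x^\infty\in B$. The inequality then forces $f(x^\infty)=v$.

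Put $W=B\cap\{f>v\}$ and $\Delta_k=f(x^k)-v$, so that $\Delta_k\downarrow0$. If some $\Delta_k$ is zero, all later steps fail and the theorem is immediate. We may therefore assume that eventually $x^k\in W$.

Apply Lemma 1 on $W$, with $w(u)=c^{-1}(u-v)^{-\theta}$ for $v<u\le\sup_Bf$ and $w=0$ elsewhere. Theorem 2 then holds with
$$\varphi(f(x))=C_1(f(x)-v)^{1-\theta}\qquad(x\in W)$$
for a constant $C_1$.

*Step 2: counting useful steps.* Set
$$\beta=\tfrac13(p_1-p^*)\log(1/b),\qquad\eta=\frac{\beta}{3\log a}.$$
Call time $i$ *good* if $z^i$ is good for the normalized gradient at $x^i$, using a fixed unit vector when $x^i\notin W$. Call it *wasted* if $S_i$ occurs and $D_i\le\eta\sigma_i$. Apply Theorem 2(i) and the strong law for bounded martingale differences. Almost surely, the first $k$ times include $p_1k+o(k)$ good times and at most $\eta k+o(k)$ wasted times.

Fix such a run. Choose $j$ so that, for $i\ge j$, we have $x^i\in W$, $\sigma_i\le1$, and the closure of $B(x^i,M\sigma_i)$ lies in $B$. Put $\ell_i=\delta c\Delta_i^\theta$. By Lemma 2, a good time $i\ge j$ with $\sigma_i\le\ell_i$ is a success. Among the times $j\le i<k$, let

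- $P_k$ count the failures with $\sigma_i>\ell_i$;
- $N_k$ count the successes with $\sigma_i>(b/a)\ell_i$.

The number of successes among these times is at least $p_1k-P_k-o(k)$. By (3) and $\sigma_k\le1$, it is at most $p^*k+O(1)$. Hence
$$P_k\ge(p_1-p^*)k-o(k).\tag{7}$$

Now consider $h_i=\max\{0,\log(\sigma_i/(b\ell_i))\}$. First update $\sigma_i$ with $\ell_i$ held fixed. A time counted by $P_k$ lowers $h_i$ by $\log(1/b)$. A time counted by $N_k$ raises it by at most $\log a$, and no other time raises it. Updating $\ell_i$ then adds at most $\theta\log(\Delta_i/\Delta_{i+1})$. Since $h_k\ge0$, summation and (7) give
$$N_k\log a+\theta\log(1/\Delta_k)\ge3\beta k-o(k).$$
For each large $k$, therefore, either $\Delta_k\le e^{-\beta k}$ or $N_k\ge3\eta k$.

*Step 3: objective values.* In the second case, at least $\eta k$ of the times counted by $N_k$ are not wasted. At each of them,
$$C_1(\Delta_i^{1-\theta}-\Delta_{i+1}^{1-\theta})>\eta\sigma_i>\eta(b/a)\delta c\,\Delta_i^\theta .$$
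Multiply by $\Delta_i^\theta$ and use $\Delta_{i+1}\le\Delta_i^\theta\Delta_{i+1}^{1-\theta}$. This gives
$$\Delta_i-\Delta_{i+1}\ge c_2\Delta_i^{2\theta}$$
with a deterministic $c_2>0$.

If $\theta=1/2$, we obtain $\Delta_k\le\Delta_je^{-c_2\eta k}$. If $\theta>1/2$, convexity shows that each such step increases $\Delta_i^{1-2\theta}$ by at least $(2\theta-1)c_2$. Hence $\Delta_k=O(k^{-1/(2\theta-1)})$. Together with the first case, this proves the rates for the objective values.

*Step 4: iterates and step sizes.* We now have $\Delta_k^{1-\theta}=O(\varepsilon_k)$ for a deterministic sequence $\varepsilon_k$. If $\theta=1/2$, take $\varepsilon_k=\rho_0^k$ with a suitable $\rho_0\in(b,1)$. Otherwise, take $\varepsilon_k=(k+1)^{-(1-\theta)/(2\theta-1)}$. For fixed integers $j,m$, define
$$G_k=\{x^i\in W\text{ and }\Delta_i^{1-\theta}\le m\varepsilon_i\text{ for }j\le i\le k\},\qquad G=\bigcap_{k\ge j}G_k .$$
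Up to a null set, countably many events $G$ cover the runs under consideration.

By (1), $\sigma_k\mathbb P(S_k\mid\mathcal F_k)\le\varphi(f(x^k))$. Thus
$$\mathbb E[\sigma_{k+1};G_{k+1}]\le b\,\mathbb E[\sigma_k;G_k]+(a-b)C_1m\varepsilon_k .$$
Since $\lim_k\varepsilon_{k+1}/\varepsilon_k>b$, this recursion gives $\mathbb E[\sigma_k;G_k]=O(\varepsilon_k)$, and so $\mathbb E[V_k;G_k]=O(\varepsilon_k)$.

Let $\Lambda_k=\sum_{i\ge k}\sigma_i(1+\|z^i\|)$. This sequence is nonincreasing and bounds $\sigma_k+\|x^k-x^\infty\|$. By (2), $\mathbb E[\Lambda_k;G]=O(\varepsilon_k)$. Markov's inequality and the Borel–Cantelli lemma give $\Lambda_k=O(k^2\varepsilon_k)$ almost surely on $G$, which proves (i). For (ii), the same argument along $k=2^l$ gives $\Lambda_{2^l}=O(l^2\varepsilon_{2^l})$, and monotonicity extends the bound to all $k$. ∎

### E. Proof of Theorem 6

We place successively narrower valleys around a circle and tilt them in alternating directions.

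*Step 1: tame approximations.* Put $r(x)=\|x\|^2-1$ and $\Omega=\{|r|<1/2\}$. For $x\ne0$ and $j\ge0$, let
$$h_j(x)=4^{-j-2}\big(2+(-1)^jx_1/\|x\|\big).$$
Then $0<h_{j+1}<h_j\le3/16$. For positive numbers $w_1\ge w_2\ge\cdots$ to be chosen, define on $\Omega$
$$f_m=r^2+h_m+\sum_{j=1}^m\frac{(h_{j-1}-h_j)\,r^2}{r^2+w_j^2},\qquad f_\infty=r^2+\sum_{j\ge1}\frac{(h_{j-1}-h_j)\,r^2}{r^2+w_j^2}.$$
Set these functions to $+\infty$ outside $\Omega$. On $\Omega$, all of them lie between $r^2$ and $r^2+3/16$. Where $r\neq0$,
$$0\le f_m-f_\infty=\sum_{j>m}\frac{(h_{j-1}-h_j)\,w_j^2}{r^2+w_j^2}\le\frac{w_{m+1}^2}{r^2}.\tag{8}$$

Choose $x^0$ with $r(x^0)=1/8$, and let $\sigma_0=1$. Every run stays in the compact subset $\{r^2\le13/64\}$ of $\Omega$.

Each $f_m$ is semialgebraic, and it is analytic and nonconstant on $\Omega$. Its radial derivative has the sign of $r$, and it equals $h_m$ on the unit circle. Its only critical points are therefore the minimizer $q_m=((-1)^{m+1},0)$ and the strict saddle $-q_m$. By Theorems 3 and 4, the run on $f_m$ converges to $q_m$ almost surely.

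*Step 2: choice of widths.* Take $w_1=1$. Given $w_1,\dots,w_m$, choose $T_m\ge m$ so that the run on $f_m$ satisfies $\|x^{T_m}-q_m\|<1/2$ with probability at least $1-2^{-m}$.

That run almost surely has no ties and never samples the unit circle. We can therefore choose $w_{m+1}\le w_m$ so small that, with probability at least $1-2^{-m}$, every comparison between points $x,y\in\Omega$ in its first $T_m$ steps satisfies
$$|f_m(x)-f_m(y)|>w_{m+1}^2\big(r(x)^{-2}+r(y)^{-2}\big).$$
On this event, (8) shows that the runs on $f_m$ and $f_\infty$, driven by the same noise, agree through time $T_m$. By the Borel–Cantelli lemma, the run on $f_\infty$ almost surely satisfies $\|x^{T_m}-q_m\|<1/2$ for all large $m$. Since $q_m$ alternates between $(1,0)$ and $(-1,0)$, it does not converge.

*Step 3: smoothing.* Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$, and zero outside $(-3/4,3/4)$. Define $F$ on $\mathbb R^2$ by multiplying the series in the formula for $f_\infty$ by $\zeta(r)$. Then $F=f_\infty$ on $\Omega$, and $F\ge1/4>F(x^0)$ elsewhere. The two functions therefore have the same runs. Moreover, $F$ is continuous, nonnegative and coercive, vanishes exactly on the unit circle, and is $C^\infty$ away from it.

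For $m\ge1$, choose a smooth $\chi_m$ that vanishes on $(-\infty,1/m]$ and is strictly increasing and unbounded on $[1/m,\infty)$. Each $\chi_m\circ F$ is $C^\infty$. Choose $c_m>0$ so that $c_m\chi_m\circ F$ has $C^m$ norm at most $2^{-m}$ on $B(0,m)$. Then
$$f=\sum_{m\ge1}c_m\,\chi_m\circ F$$
is $C^\infty$, coercive, and a strictly increasing function of $F$. Algorithm 1 makes identical decisions on $f$ and $F$. ∎
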